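# The Size of Control-Aware Representations: Universal Latent Models and the Exponential Gain from Interleaving

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning (RL) from rich observations usually plans in a learned latent space. Existing theory shows that such planning is sound when the latent model has small loss. It leaves open how large such a model must be, and whether relearning it for the current policy saves anything. We answer both questions for the *control-aware representation learning* (CARL) framework, over all Markov decision processes (MDPs) with horizon $H$ and $A$ actions, with no structural assumption on the observations. In the *offline* setting, one finite latent MDP serves every environment: a stochastic encoder makes it predict the true value of every latent policy within $\delta$. The latent code has $(AH/\delta)^{O(H)}$ bits, and we prove that $(AH/\delta)^{\Omega(H)}$ bits are necessary whatever the training loss. In the *online* setting, $H$ rounds of latent policy iteration reach a $\delta$-optimal policy with codes of polynomial length. With a *value-guided* encoder, $O(H\log A)$ bits give zero loss and an optimal policy. Finally, we determine the trade-off between these extremes: with two actions and $T$ rounds of representation learning, the worst-case code length is $2^{\Theta(H/T)}$, up to factors polynomial in $H$.

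## 1 Introduction

A standard way to control a system from high-dimensional observations is to encode them, fit dynamics to the codes, and optimize a policy in the resulting model. Examples include E2C (Watter et al., 2015), PCC (Levine et al., 2020), and Dreamer (Hafner et al., 2020). The approach relies on the latent model being right about the policies that the optimizer considers. This is hard to ensure. Imperfect models can be exploited (Bhamidipaty et al., 2026), and successful agents can have inaccurate latent rollouts (Gonzalez Laiz and Schneider, 2026).

Cui, Chow, and Ghavamzadeh (2020) proposed CARL, which rests on two ideas. **First**, a representation only has to be accurate for the current policy and its improvement. **Second**, representation learning should alternate with control, so that the representation follows the policy. They bound the error of an improvement step by a representation loss, and they observe that their online and value-guided methods often outperform their offline method.

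Their guarantee is conditional on the loss being small, as are those of DeepMDP (Gelada et al., 2019) and Deep SPI (Delgrange et al., 2026). Much less is known about how large a model with small loss has to be. Aggregating observations by their optimal action values gives small abstractions that preserve optimal behavior (Abel et al., 2016; Hutter, 2016), but these need not evaluate other policies correctly. Rounding rewards and transition probabilities layer by layer does evaluate all latent policies, but it produces a tower of exponentials of height about $H$. Work on value equivalence describes which models are adequate for planning (Grimm et al., 2020; 2021) and how much information about the environment they must retain (Arumugam and Van Roy, 2022). It does not determine the length of the latent code.

In this paper, we find the worst-case code length for the three forms of CARL. For *offline* representations, we construct a universal latent MDP and prove a nearly matching lower bound. That bound assumes only that values are predicted correctly, so no change of training loss avoids it. For *online* representations, we show that interleaving reduces the length from exponential to polynomial on every MDP. *Value-guided* representations are smaller still, and they attain the optimal trade-off between code length and number of rounds, up to the constant in the exponent. To our knowledge, these are the first matching bounds of this kind, and the first proof that CARL's interleaving gives an exponential saving.

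Our constructions use the sampled trees of Kearns et al. (1999; 2002) as latent *states*, and they update layers backward as in Bagnell et al. (2003). The lower bounds are the main technical contribution. They combine a coupling in the style of Diaconis and Fill (1990) with a counting argument: a short code cannot generate many different futures that are all correct.

## 2 Problem Formulation

We consider an episodic MDP with observation layers $\mathcal X_1,\dots,\mathcal X_H$, a set $\mathcal A$ of $A\ge2$ actions, rewards $r(x,a)\in[0,1]$, and a kernel $P$ from $\mathcal X_h\times\mathcal A$ to $\mathcal X_{h+1}$. Layer $H+1$ is a single terminal point. The other layers are arbitrary measurable spaces. A discounted problem takes this form after adding a clock and truncating. A policy $\mu$ maps observations to distributions over actions. We write $r_\mu$, $P_\mu$, and $U_\mu$ for its reward, dynamics, and value function, and $U^*$ for the optimal value function.

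A *representation* consists of finite layers $\mathcal Z_h$, a stochastic encoder $E$ from $\mathcal X_h$ to $\mathcal Z_h$, latent dynamics $F$ from $\mathcal Z_h\times\mathcal A$ to $\mathcal Z_{h+1}$, and latent rewards $\bar r(z,a)\in[0,1]$. Again $\mathcal Z_{H+1}$ is a point. The *size* of the representation is its code length in bits,
$$n=\max_h\log_2|\mathcal Z_h|.$$
A latent policy $\pi$ maps codes to distributions over actions, and has reward $\bar r_\pi$, dynamics $F_\pi$, and value $V_\pi$ in the latent MDP. Composition with $E$ means averaging over $z\sim E(\cdot|x)$. In particular, $\pi$ is deployed as $(\pi\circ E)(a|x)=\sum_zE(z|x)\pi(a|z)$, with a fresh encoding at every step. We write $(E\circ P)(\cdot|x,a)$ for the law of the code of the next observation.

The reward and consistency losses of CARL are
$$L_{\rm r}(\pi,x)=\big|r_{\pi\circ E}(x)-(\bar r_\pi\circ E)(x)\big|,\qquad 
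L_{\rm con}(\pi,x)=D_{\rm TV}\big((E\circ P_{\pi\circ E})(\cdot|x),\,(F_\pi\circ E)(\cdot|x)\big).$$
These are terms (II) and (IV) in Theorem 1 of Cui et al. (2020), with (IV) taken before Pinsker's inequality is applied. We set $L(\pi)=\sup_x\max\{L_{\rm r}(\pi,x),L_{\rm con}(\pi,x)\}$. We omit their two decoder terms. Reconstructing $x$ rules out compression of a general MDP, and Lemma 7 shows that the control guarantee does not need it.

A representation is **$\delta$-accurate** if
$$|(V_\pi\circ E)(x)-U_{\pi\circ E}(x)|\le\delta\quad\text{for every latent policy $\pi$ and every observation $x$.}$$
This is the natural requirement for a representation that is learned once and then handed to an arbitrary optimizer.

A **$T$-round run** of size $n$ and loss $\varepsilon$ is a sequence of policies $\mu^{(0)},\dots,\mu^{(T)}$, where $\mu^{(0)}$ is uniformly random, with the following property. For each $t\ge1$, there are a representation of size at most $n$ and two latent policies in it such that
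$$\pi^{(t)}\circ E^{(t)}=\mu^{(t-1)},\qquad \pi_+^{(t)}\circ E^{(t)}=\mu^{(t)},\qquad L(\pi^{(t)})\le\varepsilon,\qquad L(\pi_+^{(t)})\le\varepsilon .$$
This is the two-policy condition behind CARL's improvement guarantee. It places no restriction on how $\pi_+^{(t)}$ is chosen.

## 3 A Sampling Perspective for Latent Models

In this section, we construct a representation whose code is a random sample of the future. The latent dynamics then only has to move to a part of this sample.

One sample per action is not enough. Suppose that $H=1$, that both actions have reward $1/2$, and that the code stores a fair reward bit for each action. Both constant policies have zero loss, but the greedy policy is predicted to earn $3/4$. To limit such foresight, we store $m$ samples per action. To keep the code short, we do so only on a block $B$ of consecutive layers, where the policy is allowed to change.

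Fix a policy $\mu$, a block $B$, and an integer $m\ge1$. We define the encoder backward in $h$. An *outcome* of $(x,a)$ is a pair $(b,z')$, with $b\sim{\rm Bernoulli}(r(x,a))$ and $z'\sim(E\circ P)(\cdot|x,a)$ independent. To encode $x\in\mathcal X_h$, we first draw $a_0\sim\mu(\cdot|x)$.

- If $h\notin B$, the code $z$ consists of $a_0$ and one outcome $(b,z')$ of $(x,a_0)$. In the latent MDP, every action earns $b$ and leads to $z'$.
- If $h\in B$, the code $z$ consists of $a_0$ and $m$ outcomes $(b_{a,i},z_{a,i})_{i\le m}$ of $(x,a)$ for each $a$. The outcomes are independent of each other and of $a_0$. In the latent MDP, action $a$ earns $\frac1m\sum_ib_{a,i}$ and leads to $z_{a,I}$, with $I$ uniform on $\{1,\dots,m\}$.

The set $\mathcal Z_h$ contains all tuples of the stated form. We call this the *tree representation* of $(\mu,B,m)$. A latent policy is *admissible* if it plays the stored action $a_0$ outside $B$. Algorithm 1 interleaves this construction with planning.

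> **Algorithm 1: Policy Iteration with Tree Representations**
>
> 1. Split $\{1,\dots,H\}$ into blocks $B_1,\dots,B_T$ of at most $\lceil H/T\rceil$ consecutive layers, listed from last to first. Let $\mu^{(0)}$ be uniformly random.
> 2. For $t=1,\dots,T$:
>    - Form the tree representation of $(\mu^{(t-1)},B_t,m)$, with encoder $E^{(t)}$.
>    - Let $\pi^{(t)}$ play the stored action everywhere.
>    - Let $\pi_+^{(t)}$ be optimal in the latent MDP, with ties broken in favor of the stored action.
>    - Set $\mu^{(t)}=\pi_+^{(t)}\circ E^{(t)}$.

The following theorem describes one round. Its proof, and those of all our upper bounds, are in Appendix A.

**Theorem 1.** *In any MDP, the tree representation of $(\mu,B,m)$ has the following properties, where $\varepsilon=\sqrt{\ln A/(2m)}$.*

*(a) Its latent MDP depends only on $(H,\mathcal A,B,m)$, and $n\le H(Am)^{|B|}\log_2(2A)$.*

*(b) The policy $\pi$ that always plays the stored action satisfies $\pi\circ E=\mu$ and $L(\pi)=0$. For every admissible policy, both losses vanish outside $B$ and are at most $\varepsilon$ on $B$.*

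*(c) Let $\pi_+$ be the optimal latent policy chosen as in Algorithm 1. Then $\mu_+=\pi_+\circ E$ agrees with $\mu$ outside $B$. For every policy $\nu$ that agrees with $\mu$ outside $B$,*
$$U_{\mu_+}\ge U_\nu-H|B|\varepsilon .$$

Taking $\nu=\mu$ in (c) gives approximate policy improvement with no assumption on the environment. By (a), all knowledge of the environment is in the encoder. Small reward and consistency losses therefore do not imply that $F$ contains any information about $P$.

## 4 Sizes of the Different Implementations

### 4.1 Offline Representations

When $B$ contains all layers, every latent policy is admissible. From now on we set
$$m=\left\lceil\frac{H^4\ln A}{2\delta^2}\right\rceil .$$

**Corollary 2.** *For all $H$, $A$, and $\delta>0$, there is a single latent MDP of size $n\le H(Am)^H\log_2(2A)$ with the following property. Every MDP with horizon $H$ and $A$ actions has an encoder into it such that $L(\pi)\le\delta/H^2$ for all latent policies $\pi$. This representation is $\delta$-accurate, and its optimal policy $\pi_+$ satisfies $U_{\pi_+\circ E}\ge U^*-\delta$.*

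Storing an entire look-ahead tree may seem wasteful. The next theorem, proved in Appendix C, shows that it is nearly optimal.

**Theorem 3.** *Let $A\ge4$, $H\ge2$, and $0<\delta\le1/(120\ln H)$. Set*
$$M=\lceil H^2/\delta^2\rceil,\qquad \lambda=\lceil H\log_2(AM)\rceil,\qquad k=H-1-\lceil\log_2(6\lambda)\rceil,$$
*and suppose that $k\ge1$. There is a finite MDP on which every $\delta$-accurate representation satisfies*
$$n+1\ \ge\ \frac1{400}\left(\frac{AH^2}{2\cdot10^5\,\delta^2}\right)^{k}.$$

Here $k=H-O(\log H+\log\log(A/\delta))$. Hence, once $H$ exceeds a large constant times $\log\log(A/\delta)$, the optimal worst-case size is $(AH/\delta)^{\Theta(H)}$ bits. If also $\log H=o(\log(A/\delta))$ and $\log\log(A/\delta)=o(H)$, the leading constants in the exponents agree:
$$n=(A/\delta^2)^{(1+o(1))H}.$$
The factor $A$ per layer pays for the different actions. The factor $\delta^{-2}$ per layer pays for keeping the next transition unpredictable to the policy.

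### 4.2 Online Representations

Interleaving lets each representation branch on only a few layers.

**Theorem 4.** *For every MDP and every $1\le T\le H$, Algorithm 1 is a $T$-round run with loss $\delta/H^2$ and size*
$$n\le H(Am)^{\lceil H/T\rceil}\log_2(2A),$$
*and $U_{\mu^{(T)}}\ge U^*-\delta$. For $T=H$, each $\pi_+^{(t)}$ is obtained from $\pi^{(t)}$ by one greedy step, and $n$ is polynomial in $A$, $H$, and $1/\delta$.*

Could a better schedule achieve polynomial size in a few rounds? Some round must change many decisions, but this alone does not force a long code. For example, consider a binary tree whose nodes record the previous action. The policy "repeat the previous action" connects "always play 0" to "always play 1" in two rounds. In either round, switching between the two policies reaches only $O(H)$ leaves from any node. In Appendix D, we construct an MDP in which no such schedule exists, even with randomized policies.

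**Theorem 5.** *For every sufficiently large $H$, there is a finite MDP with two actions such that the following holds for all $1\le T\le H$. Every $T$-round run with loss $\varepsilon\le1/(100HT)$ and with $U_{\mu^{(T)}}\ge U^*-H/100$ on $\mathcal X_1$ satisfies*
$$n+\log_2(2T)\ \ge\ \frac{e^{H/(400T)}}{10^4\,T^2}.$$

The case $T=1$ shows that a fixed representation needs exponentially many bits even if it has small loss for only two policies, the random initial one and a nearly optimal one.

### 4.3 Value-Guided Representations

The encoder of Algorithm 1 uses only a simulator and the current policy. If it can also consult values, it needs just two branches per layer.

Given $\mu$ and $B$, let $\nu$ agree with $\mu$ outside $B$. On $B$, define $\nu$ by backward dynamic programming, starting from $U_\mu$ at the first layer after $B$. When $|B|=1$, this is the greedy update of $\mu$ on that layer.

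Outside $B$, we encode as before. On $B$, the code stores $a_0\sim\mu(\cdot|x)$, $a_1\sim\nu(\cdot|x)$, and one outcome of each of $(x,a_0)$ and $(x,a_1)$. In the latent MDP, action $a_1$ uses the second outcome and all other actions use the first. The policy $\pi$ plays $a_0$ everywhere. The policy $\pi_+$ plays $a_1$ on $B$ and $a_0$ elsewhere.

**Theorem 6.** *For every MDP and every $1\le T\le H$, applying this construction to the blocks of Algorithm 1 gives a $T$-round run with zero loss and size*
$$n\le H\,2^{\lceil H/T\rceil}\log_2(2A).$$
*Its values satisfy $U_{\mu^{(0)}}\le\dots\le U_{\mu^{(T)}}=U^*$.*

Here the improved action is read from the code. It can also be recovered by planning if each edge stores one extra real number, the TD error $b+Q_\nu(x',a')-Q_\nu(x,a)$. In this expression, $Q_\nu$ is the action-value function of $\nu$, and $a'$ is the action of $\pi_+$ at the child. Subtracting these errors from the rewards makes the return after an edge telescope to $Q_\nu(x,a)$, so $\pi_+$ becomes optimal. This is the penalty of Brown et al. (2010). Theorem 6 does not use it.

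## 5 Comparison of the Results

Table 1 collects the bounds. For two actions, Theorems 5 and 6 show that the optimal size of a $T$-round run is $2^{\Theta(H/T)}$, up to polynomial factors. In particular, polynomial size is possible on all such MDPs exactly when $T=\Omega(H/\log H)$.

| Setting | Guarantee | Bits sufficient | Bits necessary |
|---|---|---|---|
| Offline | $\delta$-accurate, $\delta$-optimal | $(AH/\delta)^{O(H)}$ | $(AH/\delta)^{\Omega(H)}$ |
| Online, $T$ rounds | loss $\delta/H^2$, $\delta$-optimal | $(AH/\delta)^{O(H/T)}$ | $2^{\Omega(H/T)}/{\rm poly}(T)$ |
| Value-guided, $T$ rounds | zero loss, optimal | $O(2^{H/T}H\log A)$ | $2^{\Omega(H/T)}/{\rm poly}(T)$ |

*Table 1: Worst-case code length, in the parameter ranges of Section 4.*

**Scope of the upper bounds.** They concern size, not sample or time complexity. Each encoder calls the previous policy, so an efficient implementation would have to distill that policy. Theorems 1 and 4 control consistency in total variation, while Theorem 6 also makes its KL form vanish. We do not claim that our encoders make small the larger loss that Cui et al. (2020) obtain from Jensen's inequality and use for training.

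**Scope of the lower bounds.** They allow arbitrary encoders, including ones that know the MDP. They use the requirements of Section 2 that guarantees hold at every observation and that latent rewards lie in $[0,1]$. Theorem 5 concerns policies without memory, and the example before it shows why this matters.

## 6 Conclusions

In this paper, we determined how large a latent representation for control must be in the worst case. Every MDP has a finite representation that evaluates all latent policies, and a sampled look-ahead tree is nearly the shortest one. Relearning the representation reduces its length from exponential to polynomial, with an exponent governed by the number of layers updated per round. Open directions include **1)** closing the gap between $H^2$ and $H^4$ in the base of the offline bounds, **2)** finding the corresponding sizes when losses are averaged over on-policy data, and **3)** identifying function classes in which these encoders can be learned efficiently.

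## Broader Impact

This work is theoretical. One practical implication is that a small latent consistency loss, taken alone, is not evidence that the latent dynamics has captured the physical system.

## Appendix A: Proofs of the Upper Bounds

We begin with a standard simulation bound.

**Lemma 7.** *If both losses of $\pi$ are at most $\varepsilon_h$ on $\mathcal X_h$ for each $h$, then $|V_\pi\circ E-U_{\pi\circ E}|\le H\sum_h\varepsilon_h$ everywhere.*

*Proof.* Let $\mu=\pi\circ E$ and $e=V_\pi\circ E-U_\mu$. For $x\in\mathcal X_h$, the Bellman equations give
$$e(x)=(\bar r_\pi\circ E-r_\mu)(x)+\sum_{z'}(F_\pi\circ E-E\circ P_\mu)(z'|x)\,V_\pi(z')+\mathbb E_{x'\sim P_\mu(\cdot|x)}\,e(x').$$
Since $0\le V_\pi\le H-1$ on $\mathcal Z_{h+1}$, the first two terms total at most $H\varepsilon_h$ in absolute value. Backward induction completes the proof. ∎

The next lemma bounds the bias caused by choosing an action after seeing the samples. The argument follows the information-theoretic approach of Russo and Zou (2016).

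**Lemma 8.** *Let $Y_{a,i}$, for $a\in\mathcal A$ and $i\le m$, be independent finite-valued variables with $Y_{a,i}\sim R_a$. Let $\hat a$ be a random action that may depend on them, and let $p_a=\Pr(\hat a=a)$. If $I$ is an independent uniform index, then*
$$D_{\rm TV}\Big({\rm law}(Y_{\hat a,I}),\ \sum_ap_aR_a\Big)\le\sqrt{\frac{\ln A}{2m}}.$$

*Proof.* Fix $a$ with $p_a>0$. Given $\hat a=a$, the law of $(Y_{a,i})_{i\le m}$ has density at most $1/p_a$ with respect to $R_a^{\otimes m}$. Its KL divergence from $R_a^{\otimes m}$ is therefore at most $\ln(1/p_a)$. Divergence from a product measure is at least the sum of the divergences of the marginals. By convexity,
$$D_{\rm KL}\big({\rm law}(Y_{a,I}\mid\hat a=a)\,\|\,R_a\big)\le\frac{\ln(1/p_a)}m .$$
Pinsker's and Jensen's inequalities bound the distance in the statement by $\sum_ap_a\sqrt{\ln(1/p_a)/(2m)}\le\sqrt{\ln A/(2m)}$. ∎

**Proof of Theorem 1.** (a) The definitions of $\mathcal Z$, $F$, and $\bar r$ do not involve $P$, $r$, or $\mu$. A code is a tree of fixed shape with at most $H$ nonterminal levels. Each level has at most $(Am)^{|B|}$ nodes and at most that many outgoing edges. A node stores one action and an edge stores one bit.

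(b) Let $\pi'$ be admissible. Draw $z\sim E(\cdot|x)$ and $\hat a\sim\pi'(\cdot|z)$, and consider the outcome selected by the latent dynamics. Its bit has mean $(\bar r_{\pi'}\circ E)(x)$, and its code has law $(F_{\pi'}\circ E)(\cdot|x)$.

Let $R_a$ be the law of an outcome of $(x,a)$, and let $p_a=(\pi'\circ E)(a|x)$. Under $\sum_ap_aR_a$, the bit has mean $r_{\pi'\circ E}(x)$ and the code has law $(E\circ P_{\pi'\circ E})(\cdot|x)$. Both losses are thus at most the total variation distance between the two laws of the outcome. On any layer where $\pi'$ plays $a_0$, these laws are equal and $p=\mu(\cdot|x)$. On $B$, Lemma 8 bounds the distance by $\varepsilon$.

(c) All actions are tied outside $B$, so $\pi_+$ is admissible and $\mu_+$ agrees with $\mu$ there. Write $V=V_{\pi_+}$. For $x$ in a layer of $B$,
$$(V\circ E)(x)=\mathbb E\max_a\frac1m\sum_i\big(b_{a,i}+V(z_{a,i})\big)\ \ge\ \max_a\Big[r(x,a)+\mathbb E_{x'\sim P(\cdot|x,a)}(V\circ E)(x')\Big].$$
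Outside $B$, the function $V\circ E$ satisfies the Bellman equation of $\mu$. Backward induction gives $V\circ E\ge U_\nu$. Lemma 7 and (b) give $U_{\mu_+}\ge V\circ E-H|B|\varepsilon$. ∎

**Proof of Corollary 2.** Take $B=\{1,\dots,H\}$ and any $\mu$. The choice of $m$ gives $\varepsilon\le\delta/H^2$. Accuracy follows from Theorem 1(b) and Lemma 7. Near-optimality is Theorem 1(c) with $\nu$ optimal. ∎

**Proof of Theorem 4.** The size and loss follow from Theorem 1. Let $e_t=H\varepsilon\sum_{s\le t}|B_s|$. We show by induction that $U^*-U_{\mu^{(t)}}\le e_t$ on the layers in $B_1\cup\dots\cup B_t$.

Let $\nu$ follow an optimal policy on $B_t$ and follow $\mu^{(t-1)}$ elsewhere. After $B_t$, its suboptimality is at most $e_{t-1}$. On $B_t$, its suboptimality is an average of its suboptimality at the first layer after $B_t$, so it is also at most $e_{t-1}$. Theorem 1(c) gives the claim, and $e_T=H^2\varepsilon\le\delta$.

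If $|B_t|=1$, actions have no effect in the latent MDP on any other layer. One greedy step from $\pi^{(t)}$ is therefore optimal. ∎

**Proof of Theorem 6.** Given the stored actions, the outcome used by either policy is distributed as an outcome of the action that it plays. This includes the case $a_0=a_1$. As in the proof of Theorem 1(b), both losses vanish, $\pi\circ E=\mu$, and $\pi_+\circ E=\nu$.

Each level has at most $2^{|B|}$ edges, and each edge stores one action and one bit. Dynamic programming gives $U_\nu\ge U_\mu$. If $\mu$ is optimal after $B$, then $\nu$ is optimal on and after $B$. Induction over the blocks shows that $\mu^{(T)}$ is optimal. ∎

## Appendix B: Tools for the Lower Bounds

In both hard MDPs, an observation is a tree with *tokens* at its leaves. We will show that a latent rollout ends at a correct token, and that its first code does not determine which one. The lemmas below turn these two facts into a bound on $n$. All MDPs from here on are finite.

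Fix a representation, an observation $x_1\in\mathcal X_1$, and a finite set $\mathcal C$ of latent policies. The *latent chain* starts from $E(\cdot|x_1)$ and makes $k$ steps. Step $h$ uses $F_{c_h}$, where the $c_h$ are independent and uniform in $\mathcal C$. Suppose that $L_{\rm con}(c,x)\le\varepsilon_h$ for all $c\in\mathcal C$, all $h\le k$, and all $x\in\mathcal X_h$ reachable from $x_1$ by switching among the policies $c\circ E$.

For each such $(x,c)$, a maximal coupling gives a joint law of $(y,x',z')$ such that
$$y\sim(F_c\circ E)(\cdot|x),\qquad x'\sim P_{c\circ E}(\cdot|x),\qquad {\rm law}(z'|x')=E(\cdot|x'),\qquad\Pr(y\ne z')\le\varepsilon_h .$$
Let $K_{x,c}(\cdot|y)$ be the conditional law of $(x',z')$ given $y$. If $y$ has probability zero, use the unconditional law. The *coupled process* starts with $z_1\sim E(\cdot|x_1)$. At step $h$, it draws $c_h$ uniformly and then
$$y_h\sim F_{c_h}(\cdot|z_h),\qquad(x_{h+1},z_{h+1})\sim K_{x_h,c_h}(\cdot|y_h).$$
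Let $\mathcal F_h$ be generated by everything drawn before $c_h$. The same construction can be started at any layer.

**Lemma 9.** *(i) Given $(x_1,c_1,\dots,x_h)$, the code $z_h$ has law $E(\cdot|x_h)$. Given also $c_h$, the observation $x_{h+1}$ has law $P_{c_h\circ E}(\cdot|x_h)$.*

*(ii) The law of $(z_1,\dots,z_{k+1})$ is within $\sum_h\varepsilon_h$ of that of the latent chain in total variation.*

*Proof.* Suppose that $z_h$ has the stated conditional law. Given $(x_1,c_1,\dots,x_h,c_h)$, the variable $y_h$ then has law $(F_{c_h}\circ E)(\cdot|x_h)$. Hence $(y_h,x_{h+1},z_{h+1})$ has the joint law chosen above. This proves (i) by induction, and it gives $\Pr(y_h\ne z_{h+1})\le\varepsilon_h$. For (ii), run the latent chain with the same $c_h$ and $y_h$ until the first such disagreement. ∎

Next we choose a set of tokens that no member of a small family of distributions can hit, except through its few most likely outputs.

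**Lemma 10.** *Let $\mathcal Q$ be a finite family of distributions on a finite set $\Omega$. Let $\rho\in(0,1)$ satisfy $\rho|\Omega|\ge8$, and set $N=\ln(2|\mathcal Q|)/\rho$. There is $W\subseteq\Omega$ with $|W|\ge\rho|\Omega|/2$ such that*
$$q\big(\{w\in W:q(w)\le1/N\}\big)\le3\rho\qquad\text{for every }q\in\mathcal Q.$$

*Proof.* Include each token in $W$ independently with probability $\rho$. Fix $q$, and let $Y$ be $N$ times the displayed mass. Then $Y$ is a sum of independent Bernoulli$(\rho)$ variables, with weights in $[0,1]$ that total at most $N$. Thus $\mathbb Ee^Y\le e^{(e-1)\rho N}$, and
$$\Pr(Y>3\rho N)\le e^{-\rho N}=\frac1{2|\mathcal Q|}.$$
By the Chernoff bound, $\Pr(|W|<\rho|\Omega|/2)\le e^{-\rho|\Omega|/8}<1/2$. A union bound completes the proof. ∎

A *reader* is a randomized map from $\mathcal Z_{k+1}$ to $\Omega$. For $z\in\mathcal Z_1$, let $q_z$ be the law of the token obtained by running the latent chain from $z$ and applying the reader. These laws do not depend on $x_1$. We may therefore choose $W$ first and $x_1$ afterward.

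In the coupled process, let $\omega$ be the token read from $z_{k+1}$. Let $J=(J_1,\dots,J_k)$ be any finite-valued sequence such that $J_h$ is $\mathcal F_{h+1}$-measurable. Let $p_h$ be $\Pr(J_h=j\mid\mathcal F_h)$ evaluated at $j=J_h$.

**Lemma 11.** *Let $W$ be given by Lemma 10 for a family $\mathcal Q$ that contains all the $q_z$. Suppose that $\sum_h\varepsilon_h\le\rho$. Suppose also that, for some function $\psi$ on $\Omega$ and some $\theta>0$,*
$$\Pr\Big(\omega\in W,\ \ \psi(\omega)=J,\ \ \prod_hp_h\le\theta\Big)\ge5\rho .$$
*Then $\ln(2|\mathcal Q|)\ge\rho^2/\theta$.*

*Proof.* By Lemmas 9(ii) and 10, the event $\{\omega\in W,\ q_{z_1}(\omega)\le1/N\}$ has probability at most $4\rho$. Let $\Lambda=\{\psi(w):q_{z_1}(w)>1/N\}$. This set is $\mathcal F_1$-measurable and has at most $N$ elements, and
$$\Pr\Big(J\in\Lambda,\ \prod_hp_h\le\theta\Big)\ge\rho .$$
For a fixed sequence $j$, conditioning successively on $\mathcal F_k,\dots,\mathcal F_1$ gives
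$$\mathbb E\Big[\prod_h\frac{\mathbf 1\{J_h=j_h\}}{\Pr(J_h=j_h|\mathcal F_h)}\ \Big|\ \mathcal F_1\Big]\le1,$$
with $0/0=0$. Hence $\Pr(J=j,\ \prod_hp_h\le\theta\mid\mathcal F_1)\le\theta$. Summing over $j\in\Lambda$ yields $\rho\le N\theta$. ∎

## Appendix C: The Offline Lower Bound

Let $d=\lceil\log_2(6\lambda)\rceil$, so that $H=k+d+1$.

**The MDP.** There are two special actions, $\uparrow$ and $\downarrow$. The other $A'=A-2$ actions are called *moves*, and two of them are named $0$ and $1$. Each layer contains a winning observation, a losing observation, and *live* observations. The winning and losing observations lead to their counterparts in the next layer, and they pay $1$ and $0$ respectively under every action. At a live observation, $\uparrow$ pays $1$ and leads to the winning observation, while $\downarrow$ pays $0$ and leads to the losing one.

- For $h\ge k+1$, the live observations are the binary strings of length $2^{H-h}$. If $h<H$, move $0$ keeps the first half of the string and the other moves keep the second half.
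- For $h\le k$, the live observations are the $A'\times M$ arrays of live observations of layer $h+1$. Move $a$ leads to a uniformly random entry of row $a$.

Moves pay $0$ before layer $H$. At layer $H$, they pay the one remaining bit.

Fix a $\delta$-accurate representation. The special actions convert any test on the next code into reward. This gives a converse to Lemma 7 on this MDP.

**Lemma 12.** *Let $x\in\mathcal X_h$ be live with $h\le k$, let $a$ be a move, and let $g:\mathcal Z_{h+1}\to[0,1]$. Write $Fg(z)=\sum_{z'}F(z'|z,a)g(z')$, and let $\bar g$ be the mean of $g$ under $(E\circ P)(\cdot|x,a)$. Then*
$$\mathbb E_{z\sim E(\cdot|x)}\,|Fg(z)-\bar g|\ \le\ \varepsilon_h:=\frac{6\delta}{H-h}.$$
*In particular, the constant policy $a$ has $L_{\rm con}(a,x)\le\varepsilon_h$.*

*Proof.* Put $G=H-h$, and let $\mathbb E$ denote the average over $z\sim E(\cdot|x)$. Fix the latent policy arbitrarily after layer $h+1$. Let $u(z'),v(z')\in[0,G]$ be the latent values of $\uparrow$ and $\downarrow$ at $z'\in\mathcal Z_{h+1}$. On that layer, play $\uparrow$ with probability $g(z')$ and play $\downarrow$ otherwise. The latent value of $a$ at $z\in\mathcal Z_h$ is then
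$$f_g(z)=\bar r(z,a)+F[gu+(1-g)v](z).$$
Let $f_g^\downarrow(z)\ge0$ be the latent value of $\downarrow$ at $z$.

For $S\subseteq\mathcal Z_h$, play $a$ on $S$ and $\downarrow$ elsewhere. The true value of the deployed policy at $x$ is $E(S|x)\,G\bar g$. Accuracy gives
$$\Big|\mathbb E\big[\mathbf 1_S\,(f_g-G\bar g)+\mathbf 1_{S^c}\,f_g^\downarrow\big]\Big|\le\delta .\tag{1}$$
Taking $S=\emptyset$ shows that $\mathbb Ef_g^\downarrow\le\delta$. Hence $-2\delta\le\mathbb E[\mathbf 1_S(f_g-G\bar g)]\le\delta$ for every $S$, and so $\mathbb E|f_g-G\bar g|\le3\delta$.

Now apply (1) with $S=\mathcal Z_h$ to the constant tests $0$ and $1$. This gives $\mathbb Ef_0\le\delta$ and $\mathbb Ef_1\ge G-\delta$. Moreover,
$$f_g-G\,Fg=\bar r(\cdot,a)+F[(1-g)v]-F[g(G-u)].$$
Since $\bar r(\cdot,a)\le f_0$, it follows that
$$|f_g-G\,Fg|\le f_0+F[G-u]\le2f_0+G-f_1.$$
The right side has mean at most $3\delta$. The triangle inequality proves the first claim, and indicator tests give the second. ∎

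**Proof of Theorem 3.** We apply Appendix B with $\mathcal C$ the set of constant moves, $\Omega=\{0,1\}^\lambda$, and $\rho=1/20$. Since $H-k\ge2$,
$$\sum_{h\le k}\varepsilon_h\le6\delta\ln H\le\rho .$$

*Step 1: the reader.* By Hoeffding's inequality, a Hamming ball of radius $2^d/4$ contains at most a fraction $e^{-2^d/8}\le2^{-\lambda}$ of all strings of length $2^d$. A greedy choice therefore assigns to the tokens codewords of length $2^d$ with pairwise distances greater than $2^d/4$.

Given $z\in\mathcal Z_{k+1}$, the reader makes one latent rollout for each position $i$. It plays the $d$ moves that select that position, arrives at some $z_H$, and outputs a bit with mean $\bar r(z_H,0)$. It then returns the token whose codeword is nearest to the resulting string.

Suppose that $z\sim E(\cdot|s)$ for a codeword $s$. Consider the policy that selects position $i$ and ends with $\downarrow$. Its true value is $0$, so the expected latent reward of its $d$ moves is at most $\delta$. The policy that ends with move $0$ instead has true value $s_i$. Hence $|\mathbb E\,\bar r(z_H,0)-s_i|\le2\delta$, and each output bit is wrong with probability at most $2\delta$. By Markov's inequality, the reader returns the correct token with probability at least $1-16\delta\ge3/4$.

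*Step 2: the observation.* Apply Lemma 10 to $\mathcal Q=\{q_z:z\in\mathcal Z_1\}$. It gives $|W|\ge2^\lambda/40\ge(A'M)^k$. Choose $x_1$ to be a tree whose $(A'M)^k$ leaves are codewords of distinct tokens in $W$. All nodes of this tree are distinct observations.

In the coupled process, let $J_h=(c_h,j_h)$, where $j_h$ is the column of $x_{h+1}$ in the array $x_h$. Let $\psi$ send the token of each leaf to the path to that leaf, and define it arbitrarily elsewhere. By Step 1 and Lemma 9(i),
$$\Pr(\omega\in W,\ \psi(\omega)=J)\ge3/4 .\tag{2}$$

*Step 3: the path is unpredictable.* This step is analogous to the degree lower bound for extractors (Radhakrishnan and Ta-Shma, 2000). Condition on $x_h=x$ and $c_h=a$, so that $z_h\sim E(\cdot|x)$. Let $\kappa_z$ be the law of $j_h$ given $z_h=z$. Its average over $z$ is uniform.

For a set $D$ of columns, we have $\kappa_z(D)=Fg(z)$, where $g(y)$ is the probability under $K_{x,a}(\cdot|y)$ that the column lies in $D$. By Lemma 12, $\kappa_z(D)$ is within $\varepsilon_h$ of a constant in mean absolute value. Therefore
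$$\mathbb E_z\big|\kappa_z(D)-|D|/M\big|\le2\varepsilon_h .$$
Equivalently, $\mathbb E_z\big|\sum_j\sigma_j(\kappa_z(j)-1/M)\big|\le4\varepsilon_h$ for every sign vector $\sigma$. Khintchine's inequality states that $\mathbb E_\sigma|\sum_j\sigma_jv_j|\ge\|v\|_2/2$ for independent uniform signs. Averaging over $\sigma$ gives
$$\mathbb E_z\|\kappa_z\|_2\le8\varepsilon_h+M^{-1/2}\le9\varepsilon_h .$$
By Cauchy–Schwarz, $\sum_j\kappa_z(j)^{3/2}\le\|\kappa_z\|_2$. Hence $\xi_h=\sqrt{\kappa_{z_h}(j_h)}/(9\varepsilon_h)$ has mean at most $1$.

With probability at least $1/2$, the average of $\xi_1,\dots,\xi_k$ is at most $2$, and so their product is at most $2^k$. Since $p_h=\kappa_{z_h}(j_h)/A'$, on this event
$$\prod_{h\le k}p_h\ \le\ \prod_{h\le k}\frac{(108\,\delta)^2}{A'(H-h)^2}\ \le\ \theta:=\Big(\frac{2\cdot10^5\,\delta^2}{AH^2}\Big)^k .$$
Here we used $A'\ge A/2$, and the fact that the geometric mean of $H-1,\dots,H-k$ is at least $((H-1)!)^{1/(H-1)}\ge H/e$.

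Together with (2), this shows that the event in Lemma 11 has probability at least $1/4=5\rho$. Thus $n+1\ge\ln(2|\mathcal Q|)\ge1/(400\,\theta)$. ∎

## Appendix D: The Online Lower Bound

Let $k=\lfloor(H-1)/11\rfloor$ and $\Omega=\{0,1\}^{5k}$. For large $H$, we have $k\ge0.08H$.

**The MDP.** The actions are $0$ and $1$.

- For $h\le k$, set $\mathcal X_h=\mathcal X_{h+1}\times\mathcal X_{h+1}$. Action $a$ pays $a$ and leads to component $a$ of the pair.
- The layer $\mathcal X_{k+1}$ consists of the nonempty subsets of $\Omega$. Either action pays $0$ and draws $w$ uniformly from the subset. The next observation is $w$, followed by its bitwise complement, padded with zeros to length $H-k-1$.
- For $h\ge k+2$, the observations are the binary strings of length $H-h+1$. Either action pays the first bit and deletes it.

Every observation of layer $k+1$ has value $5k$ under every policy. Hence, on $\mathcal X_1$, the gap $U^*-U_\mu$ is the expected number of times that $\mu$ plays $0$ in the first $k$ steps.

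**Proof of Theorem 5.** Fix a run as in the statement, and put $\rho=1/(100T)$. For round $t$, we apply Appendix B to the representation of that round, with $\mathcal C=\{\pi^{(t)},\pi_+^{(t)}\}$ and $\varepsilon_h=\varepsilon$. Note that $k\varepsilon\le\rho$.

*Step 1: the readers.* The reader of round $t$ runs $\pi^{(t)}$ in the latent MDP for $5k$ steps. At each new code $z$, it outputs a bit with mean $\bar r_{\pi^{(t)}}(z)$.

Suppose that its input has law $E^{(t)}(\cdot|S)$, where $S\in\mathcal X_{k+1}$. We claim that its output is within $10k\varepsilon$ of the uniform law on $S$ in total variation. Apply Lemma 9 from $S$ with the single policy $\pi^{(t)}$. Passing to the coupled process costs at most $5k\varepsilon$. In that process, the true rewards at these $5k$ layers spell a uniform element of $S$. Each of them is $0$ or $1$, so $L_{\rm r}\le\varepsilon$ implies that the corresponding output bit is wrong with probability at most $\varepsilon$. This proves the claim.

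Let $\mathcal Q$ consist of the laws $q_z$ of all $T$ rounds, so that $|\mathcal Q|\le T2^n$. Lemma 10 gives a set $W$ with $|W|\ge2^{5k}/(200T)\ge16^k$ for large $H$.

*Step 2: a tree on which the policies nearly depend only on depth.* Put $\eta=1/(16T)$. Give each observation $x$ in the first $k$ layers the *color*
$$\big(\lfloor\mu^{(t)}(1|x)/\eta\rfloor\big)_{t=1}^T .$$
There are at most $C=(16T+1)^T$ colors. Set $s=\lceil\log_4(2C)\rceil=O(H\log H)$.

We use the polynomial designs of Nisan and Wigderson (1994). Identify $16^k$ tokens of $W$ with $\mathbb F^2$, where $\mathbb F$ is the field with $4^k$ elements. For large $H$, the graphs of the polynomials of degree less than $s$ are $4^{ks}\ge(2C)^k$ distinct subsets of $W$. Each has $4^k$ elements, and any two share fewer than $s$.

Take $(2C)^k$ of these subsets and group them into disjoint pairs, which are observations in $\mathcal X_k$. By the pigeonhole principle, $(2C)^{k-1}$ of the pairs have the same color. Keep those, pair them again, and continue. After $k$ steps, we obtain a tree $x_1\in\mathcal X_1$ with $2^k$ distinct leaves, in which all nodes of each layer $h\le k$ have the same color.

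In each leaf, the fraction of tokens that belong to another leaf is at most $2^ks/4^k=s2^{-k}$. If a token belongs to exactly one leaf, let $\psi$ send it to the path to that leaf. Define $\psi$ arbitrarily elsewhere.

*Step 3: choosing a round.* Fix one node of the tree in each layer $h\le k$, and let $u_{t,h}$ be the probability that $\mu^{(t)}$ plays $1$ there. At any other node of that layer, the probability differs from $u_{t,h}$ by at most $\eta$. The final policy loses at most $H/100\le k/8$, so
$$\sum_h(1-u_{T,h})\le k/8+k\eta\le3k/16 .$$
Since $u_{0,h}=1/2$, some round $t$ has $\sum_h(u_{t,h}-u_{t-1,h})\ge5k/(16T)$. Fix this round. Along *every* path $x_1,\dots,x_k$ of the tree,
$$\sum_{h\le k}\big(\mu^{(t)}(1|x_h)-\mu^{(t-1)}(1|x_h)\big)\ \ge\ \frac{5k}{16T}-2k\eta\ \ge\ \frac k{8T}.\tag{3}$$

*Step 4: the path is unpredictable.* Run the coupled process of round $t$ from $x_1$. Let $J_h\in\{0,1\}$ indicate which child of $x_h$ is $x_{h+1}$. Define
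$$\beta_h=\Pr(J_h=1\mid\mathcal F_h,\ c_h=\pi^{(t)}),\qquad\beta_h^+=\Pr(J_h=1\mid\mathcal F_h,\ c_h=\pi_+^{(t)}).$$
By Lemma 9(i), their conditional means given $x_h$ are $\mu^{(t-1)}(1|x_h)$ and $\mu^{(t)}(1|x_h)$. Let $\Gamma=\sum_h|\beta_h^+-\beta_h|$. By (3), $\mathbb E\,\Gamma\ge k/(8T)$. Since $\Gamma\le k$,
$$\Pr\Big(\Gamma\ge\frac k{16T}\Big)\ge\frac1{16T}.$$
Given $\mathcal F_h$, the probability that $J_h=1$ is $(\beta_h+\beta_h^+)/2$. Both values of $J_h$ therefore have conditional probability at least $|\beta_h^+-\beta_h|/2$. Hence $p_h\le1-|\beta_h^+-\beta_h|/2$, and on the event above,
$$\prod_hp_h\le e^{-\Gamma/2}\le\theta:=e^{-k/(32T)} .$$

*Step 5: conclusion.* By Lemma 9(i) and Steps 1 and 2, the event $\{\omega\in W,\ \psi(\omega)=J\}$ fails with probability at most $10k\varepsilon+s2^{-k}$. The event in Lemma 11 thus has probability at least
$$\frac1{16T}-\frac1{110T}-s2^{-k}\ \ge\ \frac1{20T}=5\rho$$
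for large $H$, uniformly in $T\le H$. Lemma 11 now gives
$$n+\log_2(2T)\ \ge\ \ln(2|\mathcal Q|)\ \ge\ \frac{e^{k/(32T)}}{10^4\,T^2}\ \ge\ \frac{e^{H/(400T)}}{10^4\,T^2}.\qquad∎$$
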